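# The Cost of Localizing a Stationary Point in Derivative-Free Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesaroni, Liuzzi and Lucidi proved that a derivative-free method for Lipschitz bilevel problems with inexact lower-level solutions eventually comes within distance $\delta$ of an $\epsilon$-stationary point. Their theorem does not bound the number of lower-level solves. For $n\ge2$ upper-level variables, we give a deterministic method that stops at such a point after $O(\epsilon^{-(n-1)}\log^{(n+1)/2}(1/\delta))$ solves and tolerates a lower-level error four times as large. We also prove that, for small $\delta$, every deterministic method needs $\widetilde\Omega(\epsilon^{-1}\log^{3/2}(1/\delta))$ solves, even with exact values and gradients. Thus the deterministic complexity in the plane is $\widetilde\Theta(\epsilon^{-1}\log^{3/2}(1/\delta))$, and a linear rate in $\delta$ is impossible for every $n\ge2$. The upper bound extends to nonlinear constraints.

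**Keywords.** Bilevel optimization, derivative-free methods, oracle complexity

**MSC codes.** 90C26, 90C56, 90C60

## 1. Introduction

We study the bilevel problem

$$
\min_{x\in X}F(x,y(x))\quad\text{s.t.}\quad H(x,y(x))\le0,\qquad y(x)\in\arg\min_{z\in\mathcal Z}f(x,z),\tag{1}
$$

where $X\subset\mathbb R^n$ is a compact box and $n\ge2$. The upper-level functions are black boxes. The response $y(x)$ can be computed only to a tolerance $\zeta>0$, which cannot go below a given $\bar\zeta\ge0$. We write $L_F$ for the Lipschitz constant of $F$ in $y$, and $L$ for that of the reduced objective.

Diouane, Kungurtsev, Rinaldi and Zeffiro [6] analyzed direct search with a fixed tolerance and obtained approximate stationarity of order $\sqrt{\bar\zeta}$. Cesaroni, Liuzzi and Lucidi [3] added constraints and an adaptive tolerance. For $\bar\zeta=0$, their Theorem 1 gives Clarke–Jahn stationarity of a limit point, provided the directions along the corresponding subsequence are dense. For $\bar\zeta>0$, their Theorem 2 shows that the iterates settle within $\delta$ of an $\epsilon$-stationary point, where

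$$
\delta\epsilon=8L_F\bar\zeta+4\gamma\delta^2
$$

and $\gamma$ is their sufficient-decrease parameter. Neither theorem gives a rate or a stopping test. The nonsmooth result of Pernini, Rinaldi, Sanguin and Viola [13] for polytopes also relies on dense directions.

Finite bounds are known for the weaker Goldstein notion, which allows convex combinations of nearby subgradients. With exact values and initial gap $\Delta$, Ding and Yuan [5, Theorem 2.3] obtain the deterministic bound $1+(1+2\Delta/(\delta\epsilon))(1+4L/\epsilon)^n$. Randomized bounds such as [11] are polynomial in $n$, but also linear in $1/\delta$. Exponential dependence on $n$ is unavoidable for deterministic methods [5, 9], and for the notion of [3] it is unavoidable even with randomization [10]. These lower bounds do not describe the cost of letting $\delta\to0$ in a fixed dimension, which is our subject.

Our method builds on the trapping technique of Bubeck and Mikulincer [2] and Hollender and Zampetakis [8] for smooth functions, and on the variational principles of Ekeland [7] and Borwein and Preiss [1]. In trapping, each reduction of the search region uses up part of the allowed slope $\epsilon$. Our new ingredient is a conical penalty whose vertex lies outside the region. Moving this vertex creates curvature in $n-1$ directions and uses up no slope. Our lower bound combines hidden paths, as in [15, 2], with successive corrugations in the spirit of Nash [12].

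Section 2 treats bound constraints and Section 3 general constraints. Section 4 proves the lower bound, and Section 5 states what remains open.

### 1.1. Contributions

Let $\kappa=L/\epsilon$ and $K=1+\log(\operatorname{diam}X/\delta)$.

- Whenever $\delta\epsilon>2L_F\bar\zeta$, we reach the stationarity of [3, Theorem 2] with $O(\kappa^{n-1}K^{(n+1)/2})$ lower-level solves (Theorem 2).
- For large $\kappa$ and small $\delta$, every deterministic method needs $\Omega(\kappa K^{3/2}/\log^4(\kappa K))$ solves (Theorem 4). For $n=2$ this matches the upper bound up to the factor $\log^4(\kappa K)$.
- For $\bar\zeta=0$, all limit points are stationary, in the limiting sense as well, with a rate and without a density hypothesis (Theorem 1).
- The upper bound carries over to nonlinear constraints (Theorem 3).

### 1.2. Assumptions

We work under the hypotheses of [3].

**Assumption 1.** There are a selection $y(x)$ of lower-level solutions and a mapping $\tilde y$ such that $\|\tilde y(x,\zeta)-y(x)\|\le\zeta$ for all $x\in X$ and all positive $\zeta\ge\bar\zeta$.

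**Assumption 2.** The function $F$ is $L_F$-Lipschitz in $y$, and $\bar F(x)=F(x,y(x))$ is $L$-Lipschitz.

The lower level is accessible only through $\tilde y$. A *call* is one evaluation of $\tilde y$, followed by an evaluation of the upper-level functions. Only calls are counted. A call gives $U(x,\zeta)=F(x,\tilde y(x,\zeta))+L_F\zeta$, which satisfies

$$
\bar F(x)\le U(x,\zeta)\le\bar F(x)+2L_F\zeta.\tag{2}
$$

### 1.3. Notations and definitions

Norms are Euclidean, $B_r(x)$ is the closed ball, and $\partial$ is the Clarke subdifferential. The cone of feasible directions of $X$ at $x$ is $D(x)$. Since $X$ is a box, $D(x)\subseteq D(x')$ for all $x'\in X$ near $x$. The boundary of $\Omega\subseteq X$ relative to $X$ is $\operatorname{bd}\Omega$; in particular, $\operatorname{bd}X=\emptyset$.

An *$h$-net* of a bounded set is a maximal subset whose points are at mutual distance at least $h$. Every point of the set is at distance less than $h$ from the net.

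## 2. Bound-Constrained Upper-Level Problem

In this section the problem is $\min_{x\in X}\bar F(x)$.

**Definition 1.** A point $\bar x\in X$ is *$(\delta,\epsilon)$-stationary* if there are $\tilde x\in X\cap B_\delta(\bar x)$ and $\xi\in\partial\bar F(\tilde x)$ such that

$$
\xi^\top d\ge-\epsilon\|d\|\qquad\text{for all }d\in D(\tilde x).\tag{3}
$$

This is the notion called $(\delta,\epsilon)$-Goldstein stationarity in [3]. It involves no convex hull over nearby points.

**Definition 2.** A point $\tilde x\in X$ is an *$\epsilon$-Ekeland point* if it is a local minimizer on $X$ of $\bar F+\epsilon\|\cdot-\tilde x\|$.

At such a point, Clarke's optimality condition and sum rule [4] give $0\in\partial\bar F(\tilde x)+B_\epsilon(0)+N_X(\tilde x)$, where $N_X$ is the normal cone. Hence (3) holds.

### 2.1. A Trapping Derivative-free Method for Bilevel Programming

Fix $0<\epsilon\le L$, $0<\delta\le\operatorname{diam}X$ and $\vartheta\in(0,1]$ with

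$$
2L_F\bar\zeta\le(1-\vartheta)\delta\epsilon.\tag{4}
$$

In Sections 2 and 3, constants in $O(\cdot)$ depend only on $n$ and $\vartheta$ unless stated otherwise. Set

$$
\lambda=\frac\vartheta4,\qquad s=\frac{\lambda\epsilon}4,\qquad M=\frac{2^{14}n}\lambda,\qquad \zeta_*=\frac{(1-3\lambda)\delta\epsilon}{2L_F}.
$$

Let $J$ be the least nonnegative integer with $2^JM\delta\ge\operatorname{diam}X$, so that $J=O(K)$.

The method stores a compact region $\Omega$, a point $x\in\Omega$, a value $v\ge\bar F(x)$, an *anchor* $a\in\mathbb R^n$ and a slope $\sigma\ge0$. These define

$$
\psi(z)=s\big(\|z-a\|-\|x-a\|\big)+\sigma\|z-x\|,\qquad \Psi(z)=\bar F(z)+\psi(z)-v.
$$

We always have $\Psi(x)\le0$. The aim is to shrink $\Omega$ while keeping $\Psi>0$ on $\operatorname{bd}\Omega$. Two procedures are used.

> **Poll$(\Sigma,h,\zeta)$.** If $\Sigma$ is empty, do nothing. Otherwise let $w$ minimize $U(\cdot,\zeta)+\psi$ over an $h$-net of $\Sigma$. If this minimum is below $v$, set $(x,v)\leftarrow(w,U(w,\zeta))$.
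>
> **Focus$(b)$.** Move $a$ a distance $b<\|x-a\|$ toward $x$.

**Algorithm AT (anchored trapping).**

1. Set $\Omega=X$ and $\sigma=0$. Choose $x\in X$, set $v=U(x,\zeta_*)$, and choose $a$ with $\|x-a\|=4\sqrt n\,2^JM\delta$.
2. For $j=J,J-1,\dots,1$, let $r=2^jM\delta$, let $I$ be the least positive integer with $4^I\ge\min\{J,j^2\}$, and do the following.
   - **(a)** Choose an orthonormal basis $e_1,\dots,e_n$ whose sum is a positive multiple of $x-a$. Take a cubic grid of side $r/(4\sqrt n)$ in this basis. Let $\Sigma_0$ be the part of $\Omega$ lying on its hyperplanes.
   - **(b)** For $i=1,\dots,I$, put $b_i=2^{(i-I)/2}r/4$ and $\eta_i=sb_i4^{-i}/(72n)$. Run Poll$(\Sigma_{i-1},\eta_i/(4L),\eta_i/(4L_F))$ and then Focus$(b_i)$. Let $\Sigma_i$ consist of the points of $\Sigma_{i-1}$ within $2^{-i}r$ of the line through $a$ and $x$.
   - **(c)** Increase $\sigma$ by $s4^{-I}$. Let $Q$ be the block of $3^n$ closed grid cells centered on a cell containing $x$. Set $\Omega\leftarrow\Omega\cap Q$, and use Focus to make $\|x-a\|=2\sqrt n\,r$.
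3. Take a $\lambda\delta$-net $Z$ of $\Omega$. Let $\Sigma$ be the part of $\Omega$ lying on the spheres of radius $\delta$ centered at the points of $Z$. Run Poll$(\Sigma,\lambda\delta\epsilon/(2L),\zeta_*)$ and increase $\sigma$ by $(1-\lambda)\epsilon$. Return a point $\bar x\in Z$ with $\|\bar x-x\|\le\lambda\delta$.

Step 2 increases $\sigma$ by at most $s\sum_{j\le J}(1/J+1/j^2)\le3s$. Therefore $s+\sigma\le\epsilon$ throughout. In particular, $\psi$ is $\epsilon$-Lipschitz and $\Psi$ is $2L$-Lipschitz.

We first record the effect of the two procedures.

**Proposition 1.** No operation of the algorithm decreases $\Psi$ at any point. Moreover:

1. After Poll$(\Sigma,h,\zeta)$, we have $\Psi>-2Lh-2L_F\zeta$ on $\Sigma$.
2. Suppose $z$ is at distance $d$ from the line through $a$ and $x$, and the anchor stays within $R$ of $z$ during Focus$(b)$. Then $\Psi(z)$ increases by at least $sbd^2/(2R^2)$.

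**Proof.** Increasing $\sigma$ cannot decrease $\Psi$.

For Poll, let $g=\max\{0,v-U(w,\zeta)-\psi(w)\}$, computed before the update. Since $\|z-w\|-\|z-x\|\ge-\|w-x\|$, the update increases $\Psi$ everywhere by at least $g$. By (2) and the choice of $w$, the old function satisfies $\Psi\ge-g-2L_F\zeta$ on the net. The new one is therefore at least $-2L_F\zeta$ there, and Lipschitz continuity gives claim 1.

Focus does not decrease $\Psi$, by the triangle inequality. Let $u=(x-a)/\|x-a\|$ and $a_t=a+tu$. For $d>0$, let $\theta_t$ be the angle between $z-a_t$ and $u$. Then

$$
\frac{d}{dt}\big(\|z-a_t\|-\|x-a_t\|\big)=1-\cos\theta_t\ge\frac{\sin^2\theta_t}2\ge\frac{d^2}{2R^2}.
$$

Integration gives claim 2. $\square$

The next proposition is geometric. It holds whatever values the calls return.

**Proposition 2.** Each iteration of Step 2 starts with $x\in\Omega\subseteq B_r(x)$ and $\|x-a\|=4\sqrt n\,r$. During part (b), the anchor stays within $6\sqrt n\,r$ of every point of $\Omega$. The algorithm makes $O(\kappa^{n-1}K^{(n+1)/2})$ calls, all with tolerance greater than $\bar\zeta$.

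**Proof.** The first assertion holds initially. Assume it at the start of an iteration. During (b), $x$ stays in $\Omega$ and the anchor travels a distance $\sum_i b_i<r$. This gives the bound $(4\sqrt n+2)r\le6\sqrt n\,r$ in the second assertion.

The vector $x-a$ stays within $2r$ of its initial value, whose coordinates in the chosen basis all equal $4r$. Hence

$$
2\sqrt n\,r\le\|x-a\|\le6\sqrt n\,r,\qquad \frac{e_l^\top(x-a)}{\|x-a\|}\ge\frac1{3\sqrt n}\quad(1\le l\le n).\tag{5}
$$

Every use of Focus is therefore legitimate. Since $Q\subseteq B_{r/2}(x)$, the first assertion holds at the next iteration.

Only $O(1)$ grid hyperplanes meet $\Omega$. By (5), each cuts a tube of radius $d$ around the line through $a$ and $x$ in a set of diameter $O(d)$. Thus $\Sigma_{i-1}$ lies in $O(1)$ flat $(n-1)$-dimensional pieces of diameter $O(2^{-i}r)$. A volume comparison bounds the size of its net by

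$$
O\big((1+2^{-i}rL/\eta_i)^{n-1}\big)=O\big((\kappa\,2^{(I+i)/2})^{n-1}\big).
$$

Sum over $i$ and use $4^I\le4\min\{J,j^2\}$. Iteration $j$ then makes

$$
O\big(\kappa^{n-1}\min\{J,j^2\}^{(n-1)/2}\big)\tag{6}
$$

calls. In Step 3 we have $\Omega\subseteq B_{M\delta}(x)$, so $|Z|=O(1)$ and the poll makes $O(\kappa^{n-1})$ calls. The total follows.

Finally, $\zeta_*>\bar\zeta$ by (4), and

$$
\eta_i\ge\eta_I=\frac{sr4^{-I}}{288n}\ge3\cdot2^jj^{-2}\delta\epsilon\ge2\delta\epsilon.\tag{7}
$$

So the tolerances in Step 2 also exceed $\bar\zeta$. $\square$

**Proposition 3.** The ball $B_\delta(\bar x)$ contains an $\epsilon$-Ekeland point.

**Proof.** We show that $\Psi>0$ on $\operatorname{bd}\Omega$ is preserved. Initially this boundary is empty.

In round $i$ of (b), Poll gives $\Psi>-\eta_i$ on $\Sigma_{i-1}$. By Propositions 1 and 2, Focus then increases $\Psi$ on $\Sigma_{i-1}\setminus\Sigma_i$ by at least

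$$
\frac{sb_i(2^{-i}r)^2}{72nr^2}=\eta_i.
$$

At the end of (b), therefore, $\Psi>0$ on $\Sigma_0\setminus\Sigma_I$ and $\Psi>-\eta_I$ on $\Sigma_I$.

The points of $\Omega$ on the surface of $Q$ belong to $\Sigma_0$ and are at distance at least $r/(4\sqrt n)$ from $x$. Increasing $\sigma$ raises $\Psi$ there by at least $s4^{-I}r/(4\sqrt n)\ge\eta_I$. Every point of $\operatorname{bd}(\Omega\cap Q)$ is one of these points or lies in $\operatorname{bd}\Omega$. The invariant is thus preserved.

In Step 3, Poll gives $\Psi>-(1-2\lambda)\delta\epsilon$ on $\Sigma$. On the sphere of radius $\delta$ about $\bar x$, the increase of $\sigma$ adds at least $(1-\lambda)^2\delta\epsilon$. Hence $\Psi>0$ on $\operatorname{bd}\Omega'$, where $\Omega'=\Omega\cap B_\delta(\bar x)$.

Since $x\in\Omega'$ and $\Psi(x)\le0$, a minimizer $\tilde x$ of $\Psi$ on $\Omega'$ is interior to $\Omega'$ relative to $X$. It is therefore a local minimizer of $\bar F+\psi$ on $X$. As $\psi$ is $\epsilon$-Lipschitz, $\tilde x$ is an $\epsilon$-Ekeland point. $\square$

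### 2.2. Convergence analysis for the exact case ($\bar\zeta=0$)

Here the Lipschitz constants need not be known. For $k\ge1$, run AT with $\vartheta=1$, $\epsilon_k=2^{-k}$ and $\delta_k=2^{-k^2}\operatorname{diam}X$, using $k$ in place of both $L$ and $L_F$. Let $x_k$ be the output.

**Theorem 1.** Computing $x_1,\dots,x_k$ takes $O(k^{2n}2^{k(n-1)})$ calls, and $x_k$ is $(\delta_k,\epsilon_k)$-stationary once $k\ge\max\{L,L_F\}$. Every limit point $x^*$ is Clarke–Jahn stationary, that is,

$$
\limsup_{\substack{x\to x^*,\ t\downarrow0\\x,\ x+td\in X}}\frac{\bar F(x+td)-\bar F(x)}t\ge0\qquad\text{for all }d\in D(x^*).
$$

Moreover, $0$ is a limiting subgradient at $x^*$ of $\bar F+\mathbb I_X$, where $\mathbb I_X$ is the indicator function of $X$.

**Proof.** Proposition 2 gives the count. For $k\ge\max\{L,L_F\}$, Proposition 3 gives an $\epsilon_k$-Ekeland point $\tilde x_k$ within $\delta_k$ of $x_k$. Pass to a subsequence with $\tilde x_k\to x^*$.

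Any $d\in D(x^*)$ eventually belongs to $D(\tilde x_k)$. For all small $t>0$, the difference quotient at $\tilde x_k$ is then at least $-\epsilon_k\|d\|$. This proves the displayed inequality.

By Fermat's rule and the sum rule for a Lipschitz summand [14, Theorem 10.1 and Exercise 10.10], $\bar F+\mathbb I_X$ has a limiting subgradient of norm at most $\epsilon_k$ at $\tilde x_k$. Since $\bar F(\tilde x_k)\to\bar F(x^*)$, closedness of the limiting subdifferential gives the last claim. $\square$

The last conclusion excludes points such as the origin for $\bar F(x)=-\|x\|$ when the origin is interior to $X$. Clarke–Jahn stationarity admits such points.

### 2.3. Convergence analysis for the inexact case ($\bar\zeta>0$)

We can now state the main upper bound.

**Theorem 2.** Under Assumptions 1 and 2 and condition (4), Algorithm AT stops after

$$
O\!\left(\Big(\frac L\epsilon\Big)^{n-1}\Big(1+\log\frac{\operatorname{diam}X}\delta\Big)^{(n+1)/2}\right)
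$$

calls, all at points of $X$ and with admissible tolerances. Its output is within $\delta$ of an $\epsilon$-Ekeland point, and hence is $(\delta,\epsilon)$-stationary.

**Proof.** Combine Propositions 2 and 3 with the observation after Definition 2. $\square$

Every pair $(\delta,\epsilon)$ furnished by [3, Theorem 2] satisfies (4) with $\vartheta=3/4$. Unlike the method of [3], AT uses upper bounds on $L$ and $L_F$.

**Remark.** Suppose a solve with tolerance $\zeta$ costs $\zeta^{-p}$ for some $p>0$. By (6) and (7), the total lower-level work is $O(\kappa^{n-1}(L_F/(\delta\epsilon))^p)$, with a constant that also depends on $p$. Adapting the tolerance thus removes the logarithmic factor from the work.

## 3. Handling of General Inequality Upper-Level Constraints

Let $\bar H_i(x)=H_i(x,y(x))$ for $i=1,\dots,m$. We add the constraint hypotheses of [3].

**Assumption 3.** Each $H_i$ is $L_H$-Lipschitz in $y$, and each $\bar H_i$ is $\bar L_H$-Lipschitz. At every $x\in X$ outside the interior of $\{\bar H\le0\}$, some $d\in D(x)$ satisfies $\xi^\top d<0$ for all $\xi\in\partial\bar H_i(x)$ and all $i$ with $\bar H_i(x)\ge0$.

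As in [3], replace $F$ by the exact penalty $F+\rho^{-1}\max\{0,H_1,\dots,H_m\}$. Assumption 2 then holds with $L_F$ replaced by $L_F+L_H/\rho$ and $L$ replaced by $L_\rho=L+\bar L_H/\rho$.

**Theorem 3.** Under Assumptions 1–3 there is $\varrho>0$, independent of $\delta$, $\epsilon$ and $\bar\zeta$, with the following property. Let $0<\rho\le\varrho$, $\epsilon\le L$ and $2(L_F+L_H/\rho)\bar\zeta\le(1-\vartheta)\delta\epsilon$. Then AT, applied to the penalty, stops after $O((L_\rho/\epsilon)^{n-1}K^{(n+1)/2})$ calls. Its output is within $\delta$ of a feasible point $\tilde x$ of (1) at which (3) holds for some

$$
\xi\in\partial\bar F(\tilde x)+\sum_i\lambda_i\partial\bar H_i(\tilde x),\qquad\lambda_i\ge0,\quad\lambda_i\bar H_i(\tilde x)=0.
$$

**Proof.** Let $h=\max_i\bar H_i$, and let $Y$ be the closure of $\{x\in X:h(x)>0\}$. By Assumption 3 and Clarke's maximum rule, at each point of $Y$ the Clarke derivative of $h$ is negative in some feasible unit direction. This derivative is upper semicontinuous, and the direction remains feasible nearby. By compactness, there is $\mu>0$ such that at each point of $Y$ some feasible unit direction has derivative at most $-\mu$. Put $\varrho=\mu/(3L)$.

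Propositions 2 and 3 give the count and an $\epsilon$-Ekeland point $\tilde x$ of $\bar F+\rho^{-1}\max\{0,h\}$ within $\delta$ of the output. If $h(\tilde x)>0$, this function would have slope at most $L-\mu/\rho\le-2L<-\epsilon$ in a feasible unit direction, which is impossible. So $\tilde x$ is feasible. Clarke's sum and maximum rules, applied to (3) for the penalty, give the multipliers. $\square$

The output itself violates each constraint by at most $\bar L_H\delta$.

## 4. A Lower Bound on the Number of Lower-Level Solves

In this section $X=[-9,9]^n$; other cubes follow by scaling. We take $K=\log(1/\delta)\ge1$, which differs from the earlier $K$ by a constant depending on $n$, and put $\ell=\log(\kappa K)$.

**Theorem 4.** There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$, $\kappa\ge C_0$ and $K\ge C_0\ell^2$. A deterministic method that returns a $(\delta,\epsilon)$-stationary point for every problem satisfying Assumptions 1 and 2 makes at least

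$$
c_0\,\frac{\kappa K^{3/2}}{\log^4(\kappa K)}
$$

calls on one such problem. This holds even if $\bar F$ is continuously differentiable and every call returns its exact value and gradient.

Any $L$-Lipschitz function $\phi$ is a reduced objective: take $F(x,y)=L_Fy$, $f(x,z)=(z-\phi(x)/L_F)^2$, $\mathcal Z=\mathbb R$ and $\tilde y=y$. It suffices to treat $n=2$, since additional variables can be left inactive. Rescaling values, we assume $\epsilon=1$ and $L=\kappa$.

We start from a function whose gradient is small but nonzero at every query. We then add layers at finer and finer scales. Each pair of layers multiplies a small gradient norm by $1+\Omega(\gamma)$, except near the ends of certain thin paths. Finding such an end takes roughly $\kappa/\sqrt\gamma$ queries, and the method has to find one in roughly $1/\gamma$ layers. There are enough scales to take $\gamma$ close to $1/K$.

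### 4.1. A path that avoids the queries

For $0<w\le1/100$, a *$w$-path* is a $C^1$ function $\xi:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$, satisfies $|\xi'|\le1$, and has a $2/w$-Lipschitz derivative. Put $B(w)=\lfloor1/(48w\log(1/w))\rfloor$.

**Lemma 1.** Suppose points $(t_i,u_i)\in\mathbb R^2$, called probes, arrive one at a time. One can choose a $w$-path $\xi^i$ after probe $i$ so that every probe has at least one of these properties:

- **(a)** $\xi^j=\xi^i$ on $(-\infty,t_i+w]$ for all $j\ge i$;
- **(b)** $|u_i-\xi^j(t_i)|\ge5w$ for all $j\ge i$.

Moreover, (b) holds whenever $i\le B(w)$ and $t_i>1/2$.

**Proof.** We construct piecewise linear 1-Lipschitz functions $\hat\xi^i$, starting from $\hat\xi^0=0$. For $i\le B(w)$, set

$$
\tau_i=\min\Big\{t\ge0:\ \sum_{j\le i}\frac{12w}{|t-t_j|}\le1\Big\}.
$$

These times are nondecreasing, and $|\tau_i-t_i|\ge12w$. Also,

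$$
\min\{\tau_i,1\}\le\sum_{j\le i}\int_0^1\min\Big\{1,\frac{12w}{|t-t_j|}\Big\}\,dt\le24iw\log(1/w)\le\frac12.
$$

Let $\hat\xi^i$ agree with $\hat\xi^{i-1}$ up to $\tau_i$. Continue it affinely, with a slope in $[-1,1]$ such that $|u_j-\hat\xi^i(t_j)|\ge6w$ for all $j\le i$ with $t_j>\tau_i$. Such a slope exists: probe $j$ forbids an interval of length $12w/(t_j-\tau_i)$, and these lengths sum to at most 1. After $B(w)$ probes, make no further changes.

Define $\xi^i(t)=w^{-1}\int_{t-w}^t\hat\xi^i$. This is a $w$-path within $w$ of $\hat\xi^i$. If $i>B(w)$ or $t_i<\tau_i$, then (a) holds. Otherwise the separation $6w$ at $t_i$ is imposed at step $i$. Each later step either imposes it again or leaves the value at $t_i$ unchanged, so (b) holds. The last claim follows from $\tau_i\le1/2$. $\square$

### 4.2. The hard functions

Below, $c$ and $C$ are positive absolute constants that do not depend on $C_0$, and $C_0$ is taken large enough for the stated inequalities.

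Fix a smooth nondecreasing $\beta$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and satisfies $\beta(1-t)=1-\beta(t)$. Put $b(u)=\beta(2-|u|)$ and $V=5\max\beta'$. The parameters are

$$
T=\Big\lfloor\frac K{50\ell}\Big\rfloor,\qquad\gamma=\frac{20000\,\ell^2}K,\qquad\nu=\frac{\sqrt\gamma}{20V},\qquad w=\frac{C_1\sqrt\gamma}\kappa,
$$

$$
w_0=e^{-3\ell},\qquad s_0=e^{-13\ell},\qquad r_k=e^{-40\ell k}.
$$

The absolute constant $C_1\ge1$ is fixed in Lemma 2. For large $C_0$, the number $\ell$ is large, $\gamma$ and $w$ are small, $\gamma\le\nu\le1$, and $w,\nu^2\ge e^{-\ell}$.

**The initial function.** Fix a smooth $\chi\ge0$ supported in $[-2,4]$, with $\chi(1)=1$ and $|\chi'|\le1/2$. Given a $w_0$-path $\xi$, define

$$
A(t,u)=(t,u+\xi(t)),\qquad S(t,u)=\big(t-\chi(t)b(u/w_0),\,u\big),\qquad\Phi=A\circ S\circ A^{-1}.
$$

The map $\Phi$ is a $C^1$ diffeomorphism equal to the identity outside $B_6(0)$. It sends $z^*=(1,\xi(1))$ to 0. Both $\Phi$ and $\Phi^{-1}$ are $C/w_0$-Lipschitz, and $D\Phi$ is $C/w_0^3$-Lipschitz. Set

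$$
\phi_0(x)=w_0\sqrt{1+\|\Phi(x)\|^2}+4\int_0^{\|x\|}\beta(t-6)\,dt.
$$

Then $\|\nabla\phi_0\|\le C$, and $\nabla\phi_0$ is $e^{7\ell}$-Lipschitz. In $B_6(0)$ we have $\|\nabla\phi_0(x)\|\ge cw_0^3\|x-z^*\|$. Outside this ball the gradient points radially outward. Its norm there is at least $w_0/2$, and at least 4 when $\|x\|\ge7$. Thus

$$
\|x-z^*\|\ge w_0\quad\Longrightarrow\quad\|\nabla\phi_0(x)\|\ge s_0.\tag{8}
$$

**One strip.** Given $w$-paths $\xi_i$, $i\in\mathbb Z$, define on $[0,5]\times\mathbb R$

$$
\pi(t,u)=
\begin{cases}
\sum_{i\text{ even}}b\big((u-5i-\xi_i(2-t))/w\big),&0\le t\le2,\\[2pt]
\beta\big([2w+(5-3w)\beta(t-2)-\operatorname{dist}(u,10\mathbb Z)]/w\big),&2\le t\le3,\\[2pt]
1-\sum_{i\text{ odd}}b\big((u-5i-\xi_i(t-3))/w\big),&3\le t\le5.
\end{cases}
$$

As $t$ grows, thin ridges widen until only thin trenches remain between them. We call the argument of $\xi_i$ its *path time*. Since $|\xi_i|\le2$ on $[0,2]$, the summands have disjoint supports. The formulas and their first derivatives agree at $t=2$ and $t=3$. Put

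$$
G(t,u)=t-5\big[\beta(t)\pi+\beta(t-4)(1-\pi)\big].
$$

Then $|G|\le5$, $\|\nabla G\|\le C/w$, and $\nabla G$ is $C/w^2$-Lipschitz. At $t=0$ and $t=5$ we have $G=0$ and $\nabla G=(1,0)$.

At every point, $\pi_t+v\pi_u=0$ for some $|v|\le V$, as is seen in each of the three formulas. Consequently,

$$
G_t+vG_u=1-\iota,\qquad\iota=5\big[\beta'(t)\pi+\beta'(t-4)(1-\pi)\big]\in[0,V].\tag{9}
$$

The defect $\iota$ vanishes unless some summand of $\pi$ is nonzero at a path time greater than 1.

**The layers.** For $p\in\mathbb R^2$, define

$$
\alpha(p)=p_1\,\beta\Big(\frac{4|p_1|}{\|p\|}-1\Big)\beta(3-\|p\|),\qquad
\mu(p)=\frac{p_1p_2}{\max\{p_1^2,\ \|p\|^2/16,\ s_0^2/64\}},
$$

with $\alpha(0)=0$. Both functions are bounded by 4 in absolute value and are $C/s_0$-Lipschitz. If $\|p\|\ge s_0/2$ and $\alpha(p)\ne0$, then $\mu(p)=p_2/p_1$.

For $k=1,\dots,T$, let $\phi_k=\phi_{k-1}+g_k$. We define $g_k$ for odd $k$. For even $k$, exchange the two coordinates of both $x$ and $p$, here and in all later formulas for layer $k$.

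Let $\alpha_k$ and $\mu_k$ be the convolutions of $\alpha\circ\nabla\phi_{k-1}$ and $\mu\circ\nabla\phi_{k-1}$ with a standard mollifier of radius $r_k$. Give each strip $5jr_k\le x_1\le5(j+1)r_k$, $j\in\mathbb Z$, its own family of paths, and hence its own $G$. On that strip, set

$$
t=\frac{x_1}{r_k}-5j,\qquad u=\frac{x_2/r_k-\mu_k(x)t}{\nu},\qquad g_k(x)=\gamma r_k\alpha_k(x)G(t,u).\tag{10}
$$

The boundary values of $G$ and $\nabla G$ make $g_k$ continuously differentiable across the strips.

**Lemma 2.** For every choice of paths, $\phi_k$ is $\kappa$-Lipschitz, $\nabla\phi_k$ is $e^{7\ell}/r_k$-Lipschitz, and $\phi_k=\phi_0$ outside $B_8(0)$. Suppose $p=\nabla\phi_{k-1}(x)$ satisfies $\|p\|\ge s_0/2$, and let $p'=\nabla\phi_k(x)$. Then there is a vector $h$ such that

$$
\|p'-p-h\|\le C\gamma\|p\|,\qquad
\frac{\|p'\|^2}{\|p\|^2}\ge1-\frac\gamma{20}+2\gamma(1-\iota)\frac{\alpha(p)p_1}{\|p\|^2}+\frac{\|h\|^2}{2\|p\|^2},\tag{11}
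$$

where $\iota$ is the defect of layer $k$ at $x$.

**Proof.** We argue by induction on $k$. The gradient $\nabla\phi_{k-1}$ varies by at most $e^{-33\ell}$ over a distance $r_k$. Therefore, with $p=\nabla\phi_{k-1}(x)$,

$$
|\alpha_k(x)-\alpha(p)|+r_k\|\nabla\alpha_k\|+r_k^2\|\nabla^2\alpha_k\|\le Ce^{-20\ell},\tag{12}
$$

and the same holds for $\mu_k$. Differentiating (10) gives

$$
\|\nabla g_k\|\le\frac{C\gamma}{\nu w},\qquad \operatorname{Lip}(\nabla g_k)\le\frac{C\gamma}{\nu^2w^2r_k}\le\frac{Ce^{2\ell}}{r_k}.
$$

The second estimate gives the stated Lipschitz constant of $\nabla\phi_k$. The constant in the first does not depend on $C_1$, so we can fix $C_1$ to make $\|\nabla g_k\|\le\kappa/2$.

The support of $g_k$ lies within $r_k$ of the set $\{\|\nabla\phi_{k-1}\|\le3\}$. On this support, therefore, $\|\nabla\phi_k\|\le4+\kappa/2\le\kappa$. Elsewhere the gradient is unchanged. By induction, the support also lies in the ball of radius $7+r_1+\dots+r_k<8$.

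Now suppose $\|p\|\ge s_0/2$. By (9), (10) and (12),

$$
p'=p+\gamma\alpha(p)(1-\iota)(1,0)+h+E,\qquad
h=\frac{\gamma\alpha(p)G_u}{\nu}\big(-\mu(p)-\nu v,\ 1\big),
$$

where

$$
\|E\|\le\frac{C\gamma e^{-20\ell}}{\nu w}\le Ce^{-19\ell}\le\nu^2\|p\|.
$$

The second term of $p'$ has norm at most $V\gamma\|p\|$. This proves the first part of (11).

Either $h=0$ or $\mu(p)=p_2/p_1$, so $|p^\top h|\le V\nu\|p\|\|h\|$. Expanding the square and using $\gamma\le\nu$, we get

$$
\|p'\|^2\ge(1-2\nu^2)\|p\|^2+2\gamma(1-\iota)\alpha(p)p_1+\|h\|^2-6V\nu\|p\|\|h\|.
$$

The second part of (11) follows from $6V\nu\|p\|\|h\|\le\frac12\|h\|^2+18V^2\nu^2\|p\|^2$ and $20V^2\nu^2=\gamma/20$. $\square$

### 4.3. Answering the queries

All paths start at zero, and each is managed by its own copy of Lemma 1. For $0\le k\le T$, call a query *$k$-new* if it is farther than $r_{k+1}$ from all earlier $k$-new queries. A query $z$ is processed for $k=0,1,\dots,T$, in this order.

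- If $z$ is $0$-new, submit $z$ as a probe to the path defining $\phi_0$.
- If $z$ is $k$-new with $k\ge1$, consider each strip of layer $k$ that meets $B_{3r_{k+1}}(z)$. Compute the coordinates $(t,u)$ of $z$ from formula (10) for that strip. For each $i$ with $|u-5i|\le4$, submit a probe to the strip's path $\xi_i$. The probe is $(2-t,u-5i)$ for even $i$ and $(t-3,u-5i)$ for odd $i$.

The answer is the value and gradient at $z$ of the resulting $\phi_T$.

**Lemma 3.** Once $z$ has been processed at level $k$, the function $\phi_k$ never changes on the open ball of radius $2r_{k+1}$ about $z$.

**Proof.** We use induction on $k$. It suffices to prove the claim with radius $3r_{k+1}$ for $k$-new queries, since every other query is within $r_{k+1}$ of an earlier $k$-new one.

For $k=0$, note that $3r_1\le w_0$ and that $\Phi(t,u)$ depends on the path only up to time $t$. Property (a) fixes $\Phi$ on the ball, while property (b) makes it the identity there.

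For $k\ge1$, the induction hypothesis fixes $\alpha_k$ and $\mu_k$ on the ball. The coordinates (10) are therefore fixed there, and they differ from those of $z$ by at most $Ce^{-40\ell}/\nu\le w$. A summand of $\pi$ whose path was not probed by $z$ vanishes on the ball for every choice of that path. For a probed path, (a) fixes the summand and (b) makes it vanish. $\square$

All answers are thus consistent with the final function. Treat the output $\bar x$ as a last query, and let $N$ count the queries including this one. Call layer $k\ge1$ *exposed* if its defect $\iota$ is nonzero at $\bar x$. Write $B=B(w)$, and note that

$$
B\ge c\,\kappa\sqrt K/\ell^2\ge2\cdot123^2.\tag{13}
$$

**Lemma 4.** At most $2N/B$ layers are exposed.

**Proof.** If layer $k$ is exposed, some summand is nonzero at $\bar x$ at a path time greater than 1. There is a $k$-new query within $r_{k+1}$ of $\bar x$. It probed that path at a time greater than $1/2$, and this probe violates (b). By Lemma 1, the path received more than $B$ probes.

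The corresponding queries are more than $r_{k+1}$ apart. Their coordinates satisfy $-1\le t\le6$ and $|u-5i|\le4$. By (10) and $|\mu_k|\le4$, they form a set of diameter at most $60r_k$, so they lie in $B_{61r_k}(\bar x)$.

By an area comparison, at most $123^2$ of them lie in $B_{61r_{k+1}}(\bar x)$. Hence at least $B/2$ queries $z$ satisfy

$$
61r_{k+1}<\|z-\bar x\|\le61r_k.
$$

These annuli are disjoint for different $k$. $\square$

### 4.4. Proof of Theorem 4

Suppose the method always stops with

$$
N\le\min\Big\{e^{2\ell},\ \frac{B}{64V\gamma}\Big\}.\tag{14}
$$

By Lemmas 2 and 3, it also does so against the answers above. We show that its output is not stationary for the final function. Put $q_k=\nabla\phi_k(\bar x)$.

**The initial gradient.** We have $N\le B(w_0)$. If $\|\bar x-z^*\|<w_0$, some $0$-new query $(t,u)$ would be within $2w_0$ of $z^*$. It would satisfy $t>1/2$ and $|u-\xi(t)|\le4w_0$, contrary to Lemma 1. By (8), $\|q_0\|\ge s_0$.

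**One layer.** Suppose $\|q_{k-1}\|\ge s_0/2$. Since $0\le\alpha(p)p_1\le\|p\|^2$, inequality (11) bounds the ratio $\|q_k\|^2/\|q_{k-1}\|^2$ as follows.

- The ratio is always at least $1-2V\gamma\ge e^{-3V\gamma}$.
- For an unexposed layer, it is at least $1-\gamma/20$.
- For an unexposed layer with $p=q_{k-1}$ and $\|p\|\le2$, it is at least $1+9\gamma/20$ if $|p_1|\ge\|p\|/2$ or $\|h\|\ge\sqrt\gamma\|p\|$.

**Two layers.** Call $(k,k+1)$ a *good pair* if $k$ is odd, neither layer is exposed, and $\|q_{k-1}\|,\|q_k\|\in[s_0/2,2]$. If the third case fails at layer $k$, then

$$
|p_2|>\frac{\sqrt3}2\|p\|,\qquad\|q_k-p\|\le C\sqrt\gamma\|p\|.
$$

The second coordinate of $q_k$ then has magnitude at least $\|q_k\|/2$. So the third case applies at layer $k+1$, where the coordinates are exchanged. Every good pair therefore multiplies the squared norm by at least

$$
(1-\gamma/20)(1+9\gamma/20)\ge e^{\gamma/3}.
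$$

**All layers.** Fix $1\le k\le T$, and assume $\|q_j\|\ge s_0/2$ for all $j<k$. Let $k'$ be the last index below $k$ with $\|q_{k'}\|>2$, or 0 if there is none.

By Lemma 4, all but at most $4N/B+3$ of the layers $k'+1,\dots,k$ can be grouped into good pairs. By (14), $4V\gamma(4N/B+3)\le1/2$. Hence

$$
\|q_k\|^2\ge\tfrac12\,e^{\gamma(k-k')/6}\,\|q_{k'}\|^2.\tag{15}
$$

In particular, $\|q_k\|\ge s_0/2$. By induction, (15) holds for every $k$.

Take $k=T$. If $\|q_{k'}\|>2$, then $\|q_T\|\ge\sqrt2$. Otherwise $k'=0$, and the same conclusion follows from $\gamma T\ge200\ell\ge12\log(2/s_0)$.

**The ball around the output.** By Lemma 2, on $B_\delta(\bar x)$ the gradient of $\phi_T$ differs from $q_T$ by at most

$$
\delta e^{7\ell}/r_T\le e^{7\ell-K/5}<\sqrt2-1.
$$

Its norm therefore exceeds 1 throughout the ball, so (3) fails at every point of the ball interior to $X$. At a boundary point $x$ of the square, the direction $-x/\|x\|$ is feasible and has slope at most $-4$, so (3) fails there too. Thus $\bar x$ is not $(\delta,1)$-stationary.

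A correct method cannot satisfy (14). By (13) and the definition of $\gamma$, the right side of (14) is at least $c\kappa K^{3/2}/\ell^4$. This proves the theorem. $\square$

**Remark.** Convex combinations of the gradients on $B_\delta(\bar x)$ also have norm greater than 1. The same construction therefore gives the lower bound for the usual Goldstein notion, defined with convex hulls, on $\mathbb R^n$.

## 5. Conclusions

Under the assumptions of [3], a $(\delta,\epsilon)$-stationary point can be computed with $O(\kappa^{n-1}K^{(n+1)/2})$ inexact lower-level solves. For $n=2$, in the range of Theorem 4, the deterministic complexity lies between constant multiples of $\kappa K^{3/2}/\log^4(\kappa K)$ and $\kappa K^{3/2}$.

For $n\ge3$ we have shown only that the optimal exponent of $\log(1/\delta)$ lies between $3/2$ and $(n+1)/2$. The lower bound does not cover randomized methods. The constants have not been optimized, and we make no claim about practical performance.
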